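# Averaging on Riemannian Manifolds: The $O(1/n)$ Rate for Every Analytic Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a function on a Riemannian manifold from $n$ unbiased gradient estimates. Iterate averaging has excess risk $O(1/n)$ at a nondegenerate minimum. At degenerate minima, the standard rates depend on a growth exponent and can be arbitrarily close to $n^{-1/2}$. We show that this dependence can be removed. One algorithm, which extrapolates several runs of averaged Riemannian stochastic gradient descent (SGD), has excess risk $O(1/n)$, with an explicit leading constant, on every real-analytic objective, convex or not. It also locates a global minimizer at rate $n^{-1/2}$ up to logarithms. We then determine how much smoothness this requires. On a Denjoy–Carleman class the $O(1/n)$ rate is attainable if and only if the class is quasianalytic, and otherwise no rate $o(n^{-1/2})$ is attainable. We apply the method to nonsmooth geodesically convex problems and to smeary Fréchet means. The guarantees are asymptotic for each fixed objective and cannot be uniform over all objectives.

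## 1 Introduction

We study how fast a function $f$ on a Riemannian manifold $\mathcal M$ can be minimized when only noisy gradients are available. Principal component analysis, tensor factorization and the estimation of Fréchet means all have this form.

Two rates organize the theory. Averaged SGD has excess risk $O(n^{-1/2})$ on convex problems, and $O(1/n)$ with the statistically optimal constant when the Hessian at the minimizer is invertible (Ruppert, 1988; Polyak and Juditsky, 1992). Tripuraneni, Flammarion, Bach and Jordan (2018) carried the second result to manifolds. Their aim was a single method that obtains the fast rate without being told how well conditioned the problem is.

At a singular Hessian the fast rate appears to be lost. For the loss $x^m/m-Zx$, with $m$ even and $Z$ standard normal, empirical risk minimization has excess risk of order $n^{-m/(2m-2)}$. This is also the minimax rate under growth of order $m$. In several variables a minimum can be much more complicated, with curved valleys, different orders in different directions, or a singular set of minimizers. This raises a question: *on which objectives can a single algorithm attain the $O(1/n)$ rate?*

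We show that, among the classical smoothness classes, the answer is decided by unique continuation. The paper contributes the following:

- An algorithm with excess risk $O(1/n)$ and distance error $n^{-1/2}(\log n)^{O(1)}$ on every analytic objective. It needs no convexity, no invertible Hessian, no isolated minimizer and no knowledge of the singularity.
- Lower bounds showing that both rates are best possible, and that quasianalyticity is exactly the boundary between the rates $1/n$ and $n^{-1/2}$.
- A dimension-free version with excess risk $(\log n)^{O(1)}/n$ on every subanalytic geodesically convex problem, including nonsmooth and constrained ones.

### 1.1 Related Work

**Stochastic Optimization:** Bach and Moulines (2013) obtained $O(1/n)$ without strong convexity for least-squares and logistic regression. Averaging theory has been extended to manifolds of minimizers (Dereich and Kassing, 2019) and to nonsmooth problems (Davis et al., 2023), under second-order nondegeneracy conditions. The minimax rate under growth of order $m$ is due to Ramdas and Singh (2013) and Juditsky and Nesterov (2014), and Zhu et al. (2016) gave a local version. Recent work on flat minima includes Yu et al. (2025) and Zhang et al. (2026). Like the theory of universal learning rates (Bousquet et al., 2021), we let constants depend on the problem while the algorithm stays fixed.

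**Riemannian Optimization and Statistics:** Zhang and Sra (2016) proved the rates $n^{-1/2}$ and $1/n$ for geodesically convex and strongly convex objectives. Degenerate minima arise naturally for Fréchet means, where the sample mean can converge at rate $n^{-1/6}$ or slower. This is called *smeariness* (Hotz and Huckemann, 2015; Eltzner and Huckemann, 2019; Nakabayashi, 2026).

**Extrapolation:** The closest idea to ours is the power-series method of Morgan, Sommese and Wampler (1992). It computes a singular root of a noiseless analytic system by extrapolating a homotopy path in a fractional power of its parameter. Bach (2021) applies Richardson extrapolation to regularization paths, and Dieuleveut et al. (2020) apply it to SGD step sizes. We also use the selection rule of Lepski (1991), and the principle that generic perturbations create quadratic growth (see Drusvyatskiy et al., 2016). We know of no earlier stochastic rate whose exponent is independent of the singularity for all analytic objectives, and of no earlier form of the threshold in Corollary 3.

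## 2 Results

We minimize $f$ over a known compact set $\mathcal X\subset\mathcal M$, where $\mathcal M\subset\mathbb R^D$ has dimension $d$. Write $f_\star=\min_{\mathcal X}f$. For an *anchor* $a\in\mathbb R^D$, put
$$f_\lambda(x)=f(x)+\tfrac\lambda2|x-a|^2 .$$
Given a budget of $n$ gradient queries, let $K=\lceil\log n\rceil$ and $\delta=1/K$. (For classes larger than the analytic one, $\delta$ is specified in Section 4.2.) Set
$$T=\lfloor n\delta^3\rfloor,\qquad \lambda_{j,i}=\Big(\frac{\delta i}K\Big)^{2\cdot j!},\qquad \eta_j=\frac{\delta^{-4(j+1)!}}{\sqrt n},\qquad w_i=2(-1)^{i-1}\frac{\binom{2K}{K+i}}{\binom{2K}{K}} .$$
Let $J$ be the largest $j$ with $\delta^{-4(j+1)!}\le n^{1/j}$. For the finitely many $n$ at which the procedure below is undefined or over budget, output any point of $\mathcal X$.

The building block is the geodesic averaging scheme of Tripuraneni et al. (2018), with a constant step and a burn-in. Let $\varphi$ be $f$ plus a known penalty, with gradient estimates $\nabla\varphi_k$. From $x_0=p$, take $T+T'$ steps of size $\gamma=n^{-2/3}$, and average from $\tilde x_1=x_T$ onward:
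$$x_{k+1}=\mathrm{Exp}_{x_k}\big(-\gamma\nabla\varphi_{k+1}(x_k)\big),\qquad \tilde x_i=\mathrm{Exp}_{\tilde x_{i-1}}\big(\tfrac1i\mathrm{Log}_{\tilde x_{i-1}}(x_{T+i-1})\big).\tag{1}$$
Write $\mathrm{ASGD}(\varphi,p,T')=\tilde x_{T'}$. If an iterate or an average leaves $\mathcal X$, the run stops and returns $p$.

The algorithm has four steps.

1. **Search.** Fix $p_0\in\mathcal X$ and an $n^{-1/(2d)}$-net of $\mathcal X$ with $O(\sqrt n)$ points. At each net point $p$, estimate $f(p)-f(p_0)$ from $\lceil n^{1/4}\rceil$ queries, as in Section 3. Let $p_\lambda$ minimize the resulting estimate of $f_\lambda$ over the net.
2. **Average.** For $1\le j\le J$, $1\le i\le K$ and $\lambda=\lambda_{j,i}$, compute $\hat x_{j,i}=\mathrm{ASGD}(f_\lambda,p_\lambda,T)$.
3. **Extrapolate.** Put $Y_j=\sum_{i=1}^Kw_i\hat x_{j,i}\in\mathbb R^D$. Let $\hat\jmath$ be the least $j$ such that $|Y_j-Y_l|\le2\eta_l$ for all $j\le l\le J$. Let $y_n$ be a point of $\mathcal X$ nearest to $Y_{\hat\jmath}$.
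4. **Refine.** With $\lambda_\star=\delta^{4(J+1)!}$, output
$$\hat x_n=\mathrm{ASGD}\big(f+\tfrac{\lambda_\star}2\mathrm{dist}^2(\cdot,y_n),\,y_n,\,T'\big),$$
where $T+T'$ is the part of the budget not allotted to Steps 1 and 2.

The assumptions of the main theorem are given in Section 4. They hold for every analytic $f$ on a compact connected analytic manifold $\mathcal M=\mathcal X$, with sub-Gaussian noise of continuous covariance.

**Theorem 1.** *Let Assumptions 1–3 hold. For Lebesgue-almost every anchor $a$, there are a global minimizer $x_\star$ of $f$ on $\mathcal X$ and a number $\kappa<\infty$ such that*
$$\mathbb E\,\mathrm{dist}^2(y_n,x_\star)=O(\delta^{-\kappa}/n).$$
*For analytic $f$ this bound is $O((\log n)^\kappa/n)$. Let $H=\nabla^2f(x_\star)$, let $H^\dagger$ be its pseudo-inverse and $\Pi$ the projector onto its range, and let $\Sigma$ be the noise covariance at $x_\star$. Then*
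$$n\,\mathbb E[f(\hat x_n)-f_\star]\to\tfrac12\operatorname{tr}(H^\dagger\Sigma),\qquad \sqrt n\,\Pi\,\mathrm{Log}_{x_\star}(\hat x_n)\xrightarrow{D}\mathcal N(0,H^\dagger\Sigma H^\dagger).$$

Some comments on the statement follow.

- For invertible $H$, the limit is the Cramér–Rao law obtained by Tripuraneni et al. (2018). Here nothing is assumed about the behavior of the iterates. We do not claim that the constant is optimal for singular $H$.
- If $a$ is drawn once from a Gaussian law, we obtain one randomized algorithm with $f(\hat x_n)-f_\star=O_P(1/n)$ for every analytic $f$.
- Plain averaging with steps proportional to $k^{-\alpha}$, $\frac12\le\alpha<1$, does not have this property. On $f(x)=x^6$, with no noise and a small positive start, its iterates are of order $k^{-(1-\alpha)/4}$. Its excess risk is therefore at least of order $n^{-3/4}$.
- The convergence is not uniform in $f$, so it does not contradict the minimax bounds. At $x^m$ with $m\ge4$, the estimator $y_n$ is superefficient in the sense of Zhu et al. (2016). The price is paid at tilted objectives that change with $n$, while every fixed tilt is again covered by the theorem.

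The next result gives the limits of what any method can do. The Denjoy–Carleman classes $\mathcal C\{W\}$, which lie between the analytic and the smooth functions, are recalled in Section 3.

**Theorem 2.** *Let $\mathcal X=[-1,1]\subset\mathbb R$, with independent $\mathcal N(0,1)$ gradient noise. Fix any randomized algorithm with queries and output $\hat x_n$ in $\mathcal X$, and a positive sequence $r_n$. In each case below there is a fixed convex $f$, with minimizers in the interior of $\mathcal X$, that has the stated property.*

*(a) If $r_n=o(1/n)$: $f$ is quadratic and $f(\hat x_n)-f_\star$ is not $O_P(r_n)$.*

*(b) If $r_n=(\log n)^\kappa/\sqrt n$ for some $\kappa$: $f$ is analytic and $\mathrm{dist}(\hat x_n,\arg\min f)$ is not $O_P(r_n)$.*

*(c) If $\mathcal C\{W\}$ is not quasianalytic and $r_n=o(n^{-1/2})$: $f\in\mathcal C\{W\}$ and $f(\hat x_n)-f_\star$ is not $O_P(r_n)$.*

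By (b), the power of the logarithm in Theorem 1 must depend on $f$. Theorem 1 and (c) together give a dichotomy.

**Corollary 3.** *If $\mathcal C\{W\}$ is quasianalytic, then under Assumptions 1 and 3 one algorithm has excess risk $O_P(1/n)$ on every $f\in\mathcal C\{W\}$. If it is not, then no algorithm attains any rate $o(n^{-1/2})$, even on the convex members of the class in one variable.*

The gain costs little in the worst case, because our output can be compared with that of any other method.

**Proposition 4.** *Let $\hat x,x'\in\mathcal X$ be the outputs of two methods, and let Assumption 3 hold. With $n$ further queries one can select $x''\in\{\hat x,x'\}$ such that, with probability $1-n^{-\omega(1)}$,*
$$f(x'')\le\min\big\{f(\hat x),\ f(x')+2\,\mathrm{dist}(\hat x,x')\,n^{-1/2}\log n\big\}.$$
*This holds uniformly over $C^1$ functions with a given gradient bound.*

## 3 Preliminaries

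**Geometry.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\mathrm{dist}$ for the Riemannian norm and distance. The vector $\mathrm{Log}_x(y)$ is the initial velocity of a minimizing geodesic $c:[0,1]\to\mathcal M$ from $x$ to $y$. All choices are made measurably. On compact sets, $|x-y|$ and $\mathrm{dist}(x,y)$ are comparable.

If $U$ is uniform on $[0,1]$, then
$$f(y)-f(x)=\mathbb E\langle\nabla f(c(U)),c'(U)\rangle.\tag{2}$$
We estimate differences of function values by averaging this expression over fresh draws of $U$, with the oracle in place of $\nabla f$.

**Smoothness classes.** Let $W=(W_p)_{p\ge0}$ be nondecreasing and log-convex, with $W_0=1$ and $W_{p+1}\le C^{p+1}W_p$ for some $C$. A smooth function belongs to $\mathcal C\{W\}$ if, locally in analytic charts, there is a constant $C$ with
$$|\partial^\beta f|\le C^{p+1}\,p!\,W_p\qquad\text{for all }p\text{ and all }|\beta|=p.$$
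The class is *quasianalytic* if its members are locally determined by their Taylor series. By the Denjoy–Carleman theorem, this is equivalent to $\sum_{p\ge1}W_{p-1}/(pW_p)=\infty$.

The choice $W_p=1$ gives the analytic functions. The choice $W_p=\log(p+e)^{sp}$, $s\geq 0$, is quasianalytic exactly when $s\le1$. The Gevrey classes $W_p=(p!)^s$, $s>0$, are not quasianalytic.

**Definability.** Fix a quasianalytic class. A set or function is *definable* if it can be described by a first-order formula over the reals, using polynomials and restrictions of functions of the class to compact boxes. Compact subanalytic sets are definable for $W_p=1$. We use the following result. See van den Dries and Miller (1996) for the analytic class, and Rolin, Speissegger and Wilkie (2003, Section 5) in general.

**Fact 5.** *Definable sets are Borel, and definable subsets of $\mathbb R$ are finite unions of points and intervals. Let $h:(0,\epsilon)\to\mathbb R$ be bounded and definable. Then $h(\lambda)=g(\lambda^{1/N})$ for small $\lambda$, for some integer $N\ge1$ and some $g$ of class $\mathcal C\{W\}$ near $0$. If $h>0$, then $h(\lambda)\ge\lambda^B$ for some integer $B\ge1$ and all small $\lambda$.*

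## 4 Assumptions

### 4.1 Assumptions on $\mathcal M$

**Assumption 1.** *$\mathcal M$ is a connected analytic submanifold of $\mathbb R^D$, closed as a subset, with a complete smooth Riemannian metric. The minimizers of $f$ on the compact set $\mathcal X$ lie in the interior of $\mathcal X$ relative to $\mathcal M$.*

The metric need not be the induced one. If $\mathcal M$ is compact, we may take $\mathcal X=\mathcal M$.

### 4.2 Assumptions on $f$

**Assumption 2.** *The function $f$ is $C^1$ on $\mathcal M$. Near its minimizers it belongs to a given quasianalytic class $\mathcal C\{W\}$.*

The algorithm depends on the class only through $\delta=\delta_n$, which must satisfy
$$\delta\le1/K,\qquad\delta=n^{-o(1)},\qquad\min_{1\le p\le K}C^pW_p\delta^p=O(1/n)\ \text{ for every }C.\tag{3}$$
For $W_p=1$, the choice $\delta=1/K$ works, with $p=K$. In general, take $\delta=n^{-3/p_n}$, where $p_n$ is the largest $p\le\sqrt{\log n}$ with $W_p\le n$.

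By (3) and the definition of $J$, for large $n$ and all $j\le J$,
$$J\to\infty,\qquad J\le K,\qquad \lambda_\star=n^{-o(1)},\qquad \lambda_\star\le\delta^{4\cdot j!}\le\lambda_{j,i}\le\delta^2.\tag{4}$$
Steps 1 and 2 are allotted $O(n^{3/4})+2JKT=o(n)$ queries, so $T'/n\to1$ in Step 4.

### 4.3 Assumptions on the noise

**Assumption 3.** *A query at $x$ returns $\nabla f(x)+\varepsilon$. Conditionally on the past and on $x$,*
$$\mathbb E\varepsilon=0,\qquad\mathbb E\exp(\|\varepsilon\|^2/\sigma^2)\le2,\qquad\mathbb E[\varepsilon\otimes\varepsilon]=\Sigma(x),$$
*where $\sigma$ is a constant and $\Sigma(\cdot)$ is continuous.*

The covariance may be singular, and the algorithm knows neither $\sigma$ nor $\Sigma$.

## 5 Proof Sketch

The proof of Theorem 1 has three parts. We state the lemmas here and prove them in Appendix C. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-s})$ for every $s$.

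### 5.1 From the minimizer to a curve

Regularization replaces a singular minimum by a curve of nondegenerate ones. For $f(x)=(x-\theta)^4/4$, the minimizer of $f_\lambda$ is
$$x_\lambda=\theta+(a-\theta)^{1/3}\lambda^{1/3}+O(\lambda^{2/3}).$$
It approaches $\theta$ slowly, but in a predictable way: $2x_\lambda-x_{8\lambda}$ has no term in $\lambda^{1/3}$. The same structure is present in general.

**Lemma 6.** *Let Assumptions 1 and 2 hold. For almost every $a$ there are integers $N,B\ge1$ and constants $\lambda_0>0$, $C_0\ge1$ with the following properties. For $0<\lambda\le\lambda_0$, the function $f_\lambda$ has a unique minimizer $x_\lambda$ on $\mathcal X$, and*
$$f_\lambda(y)-f_\lambda(x_\lambda)\ge\lambda^B|y-x_\lambda|^2\qquad(y\in\mathcal X).\tag{5}$$
*Moreover,*
$$x_\lambda=g(\lambda^{1/N}),\qquad |g^{(p)}|\le C_0^{p+1}p!\,W_p\ \text{ on }[0,\lambda_0^{1/N}]\text{ for all }p,\tag{6}$$
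*and $x_\star=g(0)$ minimizes $f$ on $\mathcal X$.*

### 5.2 Averaging along the curve

All the parameters $\lambda_{j,i}$ are $n^{-o(1)}$. The regularized problems are therefore conditioned well enough for averaging to solve them at nearly the parametric rate.

**Lemma 7.** *Let Assumptions 1 and 3 hold. Fix $c\in(0,\frac14)$ and a sequence $\mu_n=n^{-o(1)}$, and let $T\le T'\le n$. Let $\varphi,p,z$ be determined before the run. Suppose that $\mathcal X$ contains a ball of fixed radius about $z$, on which the first three derivatives of $\varphi$ are bounded by a fixed constant. Suppose also that*
$$A:=\nabla^2\varphi(z)\succeq\mu_nI,\qquad\|\nabla\varphi(z)\|\le n^{-1/3},\qquad\mathrm{dist}(p,z)\le n^{-c}.$$
*Let $\xi_{k+1}$ be the noise at $x_k$, written in normal coordinates at $z$, if the run is active and $\mathrm{dist}(x_k,z)\le2n^{-c}$. Otherwise let $\xi_{k+1}=0$. Put $\bar\xi=\frac1{T'}\sum_{k=T}^{T+T'-1}\xi_{k+1}$.*

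*Then w.o.p. the run is completed within distance $2n^{-c}$ of $z$, we have $\|\bar\xi\|\le(\log n)/\sqrt{T'}$, and*
$$\mathrm{Log}_z\,\mathrm{ASGD}(\varphi,p,T')=-A^{-1}\big(\nabla\varphi(z)+\bar\xi\big)+O(n^{-3/5}).$$

### 5.3 From the curve back to the minimizer

Once $N$ divides $j!$, the point $x_{\lambda_{j,i}}$ is almost exactly an even polynomial in $i$ of degree less than $2K$. The weights $w_i$ evaluate such a polynomial at $0$. Since $|w_i|\le2$, they amplify estimation errors by at most $2K$. Lepski's rule then adapts to $N$ and $B$.

**Lemma 8.** *Let $x_\lambda\in\mathcal X$ satisfy (6), and put $x_\star=g(0)$. Suppose that, for a constant $C$ and an integer $B\ge1$,*
$$|\hat x_{j,i}-x_{\lambda_{j,i}}|\le CK\lambda_{j,i}^{-B}/\sqrt T\qquad(j\le J,\ i\le K).\tag{7}$$
*Then Step 3 gives $|y_n-x_\star|\le6\eta_{j_0}$ for large $n$, where $j_0=\max(N,B)$.*

Step 4 removes the remaining logarithms from the excess risk. Its penalty is weak enough to be negligible on the range of $H$. It is also strong enough to keep the error in $\ker H$ at $n^{-1/2+o(1)}$, which costs only $o(1/n)$.

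## 6 Applications

### 6.1 Application to Geodesically Convex Functions

For convex problems the search is unnecessary, every base point can serve as the anchor, and smoothness can be dropped.

**Assumption 4.** *$\mathcal M$ is a Hadamard manifold with an analytic metric and sectional curvature bounded below. The set $\mathcal X$ is compact and geodesically convex. The function $f$ is geodesically convex on $\mathcal X$, and its graph is subanalytic. The oracle is conditionally unbiased for a subgradient and has second moment at most $G^2$.*

This includes Lipschitz convex semialgebraic problems on compact convex sets in $\mathbb R^d$. Minimizers may lie on the boundary.

Fix $a\in\mathcal X$ and identify $\mathcal M$ with $T_a\mathcal M$ through $\mathrm{Log}_a$, so that $f_\lambda=f+\frac\lambda2\mathrm{dist}^2(a,\cdot)$. Take $\delta=1/K$, omit Step 1, and keep Step 3. Replace the other two steps as follows.

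- **Step 2′.** For each $\lambda=\lambda_{j,i}$, run projected SGD on $f_\lambda$ from $a$, with steps $1/(\lambda k)$, for $\lfloor T/K^2\rfloor$ iterations. Do this $K^2$ times. Let $\hat x_{j,i}$ be the final iterate whose median distance to all the final iterates is smallest.
- **Step 4′.** Run projected SGD on $f$ from $y_n$, with step $1/n$, for $\lfloor n/2\rfloor$ iterations. Let $\hat x_n$ be the streaming geodesic average of the query points.

**Theorem 9.** *Under Assumption 4, for every $a\in\mathcal X$ there are a minimizer $x_\star$ and a number $\kappa<\infty$ such that*
$$\mathbb E[f(\hat x_n)-f_\star]+\mathbb E\,\mathrm{dist}^2(\hat x_n,x_\star)=O\big((\log n)^\kappa/n\big).$$

The proof shows that the path satisfies (6) with $W_p=1$. The exponent $\kappa$ depends only on $N$. The implied constant depends only on $N,C_0,\lambda_0,G$, the diameter of $\mathcal X$ and the curvature bound. The bound is therefore uniform over problems sharing these parameters, whatever their dimension.

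### 6.2 Fréchet Means

Let $\mathcal M$ be a compact connected homogeneous Riemannian manifold, such as a sphere, a Grassmannian or a rotation group. The Fréchet means of a random point $Z$ are the minimizers of $f(x)=\frac12\mathbb E\,\mathrm{dist}^2(x,Z)$.

**Corollary 10.** *There is a randomized one-pass estimator $y_n$, based on $n$ independent copies of $Z$, with the following property. For every law with an analytic density, and for almost every value of the anchor, there are a Fréchet mean $x_\star$ and $\kappa<\infty$ such that $\mathbb E\,\mathrm{dist}^2(y_n,x_\star)=O((\log n)^\kappa/n)$.*

The sample mean can be much slower on this class. On the circle, let $h(\theta)=c(1-\cos\theta)^{m/2}$, with $m$ even and $c>0$ small. Give $Z$ the analytic density $\rho(\theta)=(1-h''(\theta+\pi))/(2\pi)$. Since $f''(\theta)=1-2\pi\rho(\theta+\pi)$, the function $f-h$ is constant. By the central limit theorem of Eltzner and Huckemann (2019), the sample mean converges at rate $n^{-1/(2m-2)}$. Corollary 10 gives $n^{-1/2}$ up to logarithms, for every $m$ and without knowing $m$.

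## 7 Conclusions

A singular Hessian does not prevent the $O(1/n)$ rate for a fixed objective. Averaging followed by extrapolation attains that rate on every quasianalytic class, and no method attains it on any other Denjoy–Carleman class.

These results identify what is attainable and are not a practical recipe. With our parameters the asymptotic regime begins at enormous sample sizes, and without convexity the search needs a budget exponential in $d$. It would be useful to find a version that helps at moderate $n$. We also do not know whether the logarithms in the excess risk of Theorem 9 can be removed.

## A Appendices

Appendix B proves the results of Section 2, Appendix C the lemmas of Section 5, and Appendix D the applications. Throughout, $n$ is large. Constants may depend on the problem and the anchor, but not on $n$, $i$ or $j$.

We use the following consequence of the sub-Gaussian Azuma inequality, applied to each coordinate. If the $\xi_k$ are martingale differences with a fixed conditional sub-Gaussian bound, and the $L_k$ are linear maps fixed in advance, then w.o.p.
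$$\Big\|\sum_kL_k\xi_k\Big\|\le\Big(\sum_k\|L_k\|_{\rm op}^2\Big)^{1/2}\log n.\tag{8}$$
The failure probability is at most $C\exp(-(\log n)^2/C)$, so polynomially many such bounds hold simultaneously w.o.p.

## B Proofs for Section 2

### B.1 Proof of Theorem 1

Fix an anchor for which Lemma 6 holds. By (4), all the points $x_{\lambda_{j,i}}$ tend to $x_\star$ uniformly. They and $x_\star$ are therefore centers of balls of a fixed radius that lie in $\mathcal X$ and on which $f$ has three bounded derivatives.

**Step 1.** By (2) and (8), w.o.p. every estimated difference has error at most $n^{-1/8}\log n$. The functions $f_\lambda$, $\lambda\le1$, are uniformly Lipschitz on $\mathcal X$. Hence, for every $\lambda=\lambda_{j,i}$,
$$f_\lambda(p_\lambda)-f_\lambda(x_\lambda)\le Cn^{-1/(2d)}+2n^{-1/8}\log n\le n^{-1/(9d)}.$$
Since $\lambda^B\ge\lambda_\star^B=n^{-o(1)}$, inequality (5) gives $\mathrm{dist}(p_\lambda,x_\lambda)\le n^{-1/(20d)}$.

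**Steps 2 and 3.** We have $\nabla f_\lambda(x_\lambda)=0$, and (5) gives $\nabla^2f_\lambda(x_\lambda)\succeq\lambda^BI/C$. Apply Lemma 7 with $z=x_\lambda$ and $\mu_n=\lambda_\star^B/C$. It shows that (7) holds w.o.p. By Lemma 8, w.o.p.
$$\mathrm{dist}(y_n,x_\star)\le C\eta_{j_0}=n^{-1/2+o(1)}.\tag{9}$$
As $\mathcal X$ is bounded, the first claim follows with $\kappa=8(j_0+1)!$.

**Step 4.** Work on the event (9). Put $b=\mathrm{Log}_{x_\star}(y_n)$ and $\varphi=f+\frac{\lambda_\star}2\mathrm{dist}^2(\cdot,y_n)$. The penalty has bounded derivatives on a fixed ball about $x_\star$, and
$$\nabla\varphi(x_\star)=-\lambda_\star b,\qquad A=\nabla^2\varphi(x_\star)=H+\lambda_\star I+O(\lambda_\star\|b\|^2).$$
Since $H\succeq0$, we have $A\succeq\lambda_\star I/2$ and $\|A^{-1}-(H+\lambda_\star I)^{-1}\|_{\rm op}\le n^{-1+o(1)}$. Lemma 7, with $z=x_\star$ and $c=1/5$, gives w.o.p.
$$v:=\mathrm{Log}_{x_\star}(\hat x_n)=(H+\lambda_\star I)^{-1}(\lambda_\star b-\bar\xi)+O(n^{-3/5}).$$
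In particular $\|v\|\le n^{-1/2+o(1)}$.

The operators $R_n=\Pi(H+\lambda_\star I)^{-1}$ converge to $H^\dagger$. Because $J\to\infty$,
$$\sqrt n\,\lambda_\star\|b\|\le C\delta^{4(J+1)!-4(j_0+1)!}\to0.$$
Put $S_n=\sqrt n\,\bar\xi$. Using also $n\|v\|^3\to0$, we obtain w.o.p.
$$\sqrt n\,\Pi v=-R_nS_n+o(1),\qquad n\big(f(\hat x_n)-f_\star\big)=\tfrac12\big\|H^{1/2}\sqrt n\,\Pi v\big\|^2+o(1),$$
where the remainders have deterministic bounds tending to zero.

The variables $\xi_k$ are defined on the whole probability space and are uniformly sub-Gaussian martingale differences. W.o.p. their conditional covariances are all $\Sigma+o(1)$, and $T'/n\to1$. The martingale central limit theorem gives $S_n\xrightarrow{D}\mathcal N(0,\Sigma)$, which proves the limit law.

Burkholder's inequality gives $\sup_n\mathbb E\|S_n\|^4<\infty$, so second moments converge. The exceptional event contributes $o(1/n)$ to the excess risk, since $f$ is bounded on $\mathcal X$. Therefore
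$$n\,\mathbb E[f(\hat x_n)-f_\star]\to\tfrac12\operatorname{tr}(H^\dagger HH^\dagger\Sigma)=\tfrac12\operatorname{tr}(H^\dagger\Sigma).\qquad\square$$

### B.2 Proof of Theorem 2

A two-point argument produces hard functions that depend on $n$. The Baire category theorem turns them into one fixed function.

**Lemma 11.** *Let $(f_s)_{s\in S}$ be indexed by a nonempty complete metric space, with $s\mapsto f_s'$ continuous in the supremum norm on $[-1,1]$. Let $L(s,x)\ge0$ be continuous. Suppose that, for every nonempty open $U\subset S$, every $C$ and all large $n$, there are $s,t\in U$ with*
$$\|f_s'-f_t'\|_\infty\le\frac1{2\sqrt n},\qquad\max\{L(s,x),L(t,x)\}>Cr_n\ \text{ for all }x.$$
*Then for every algorithm there is an $s$ such that, under $f_s$, the loss $L(s,\hat x_n)$ is not $O_P(r_n)$.*

*Proof.* By the chain rule for relative entropy and Pinsker's inequality, the laws of $\hat x_n$ under $f_s$ and $f_t$ have total variation distance at most $\frac12\sqrt n\|f_s'-f_t'\|_\infty$. Together with Fatou's lemma, this shows that the sets
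$$S_C=\{s:\ \mathbb P_s(L(s,\hat x_n)>Cr_n)\le\tfrac14\text{ for all }n\ge C\},\qquad C\in\mathbb N,$$
are closed. If the conclusion fails, they cover $S$, so one of them contains a nonempty open set $U$. For the pair $s,t\in U$ given by the hypothesis,
$$1\le\mathbb P_s(L(s,\hat x_n)>Cr_n)+\mathbb P_s(L(t,\hat x_n)>Cr_n)\le\tfrac14+\big(\tfrac14+\tfrac14\big),$$
a contradiction. $\square$

**Part (a).** Take $S=[-\frac12,\frac12]$ and $L(s,x)=f_s(x)=\frac12(x-s)^2$. If $|s-t|=1/(2\sqrt n)$, the larger of the two losses is at least $1/(32n)$.

**Part (b).** Fix an odd $q\ge3$ with $(q-1)/2>\kappa$. Let $S$ consist of the holomorphic functions $s$ on the strip $|\operatorname{Im}z|<1$ that are real on $\mathbb R$ and satisfy $\sup|s|\le\frac14$. Give $S$ the supremum metric.

By Cauchy's estimate, $\psi_s(x)=x-s(x)$ has slope in $[\frac34,\frac54]$. It has a unique real zero $\theta_s$, which lies in $[-\frac14,\frac14]$. Let $f_s'=\psi_s^q$. Then $f_s$ is analytic and convex, with unique minimizer $\theta_s$. Take $L(s,x)=|x-\theta_s|$.

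Given $U$, choose $s\in U$ with $\sup|s|<\frac14$. For a small constant $c_1=c_1(q)>0$, put
$$k=\tfrac12\sqrt{\log n},\qquad\epsilon=c_1k^{q-1}/\sqrt n,\qquad t(z)=s(z)+\epsilon e^{-k^2(z-\theta_s)^2}.$$
On the strip, $|t-s|\le\epsilon n^{1/4}\to0$, so $t\in U$ for large $n$. With $u=x-\theta_s$,
$$|f_s'(x)-f_t'(x)|\le q\epsilon e^{-k^2u^2}\big(\tfrac54|u|+\epsilon\big)^{q-1}\le C_q\epsilon k^{1-q}\le\frac1{2\sqrt n}.$$

The shift $\Delta=\theta_t-\theta_s$ satisfies $\psi_s(\theta_t)=\epsilon e^{-k^2\Delta^2}$. Hence $0<\Delta\le4\epsilon/3$. Then $k\Delta\to0$, so $\psi_s(\theta_t)\ge\epsilon/2$ and $\Delta\ge2\epsilon/5$. The larger loss is at least $\epsilon/5$, and $\epsilon/r_n\to\infty$.

**Part (c).** Let $E$ be the Banach space of smooth functions $h$ on $\mathbb R$ with finite norm $\sup_{p,x}|h^{(p)}(x)|/(p!W_p)$. We first show that, for every nontrivial bounded interval $I$, the space $E$ contains a nondecreasing function $\chi_I$ equal to $0$ left of $I$ and to $1$ right of $I$.

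By Hörmander (1983, Theorem 1.3.5), for any summable sequence $a_0\ge a_1\ge\dots>0$ there is a smooth probability density $u$, supported in $[0,\sum a_p]$, with $|u^{(p)}|\le2^p/(a_0\cdots a_p)$. Take $a_0=\tau$ and $a_p=\min\{\tau,2W_{p-1}/(pW_p)\}$. This sequence is nonincreasing by log-convexity. Since the class is not quasianalytic, its sum is finite and tends to $0$ with $\tau$. For fixed $\tau$ we get $|u^{(p)}|\le C_\tau\,p!W_p$. A translated primitive of $u$ is the required $\chi_I$.

Let $S_0$ be the set of nondecreasing $h\in E$ that vanish on some nontrivial interval and satisfy $h(-\frac12)\le-1$ and $h(\frac12)\ge1$. It is nonempty by the construction above. Let $S$ be its closure in $E$. For $h\in S$, the function $f_h(x)=\int_0^xh$ is convex, belongs to $\mathcal C\{W\}$, and has its minimizers in $(-\frac12,\frac12)$. Take $L(h,x)=f_h(x)-\min f_h$.

Given $U$, choose $h\in U\cap S_0$, vanishing on $[b,b+5\ell]$ with $\ell>0$. With $\epsilon=1/(4\sqrt n)$, put
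$$h_+=h+\epsilon\chi_{[b+\ell,b+2\ell]},\qquad h_-=h-\epsilon\big(1-\chi_{[b+3\ell,b+4\ell]}\big).$$
Both lie in $U\cap S_0$ for large $n$, and $\|h_+-h_-\|_\infty\le2\epsilon$. Moreover,
$$L(h_+,x)\ge\epsilon(x-b-2\ell)_+,\qquad L(h_-,x)\ge\epsilon(b+3\ell-x)_+.$$
The larger loss is at least $\ell/(8\sqrt n)$, which exceeds $Cr_n$ for large $n$.

In each case Lemma 11 gives the claim. $\square$

### B.3 Proof of Proposition 4

Put $\tau=\mathrm{dist}(\hat x,x')n^{-1/2}\log n$. By (2) and (8), $n$ queries give an estimate $\hat\Delta$ of $f(x')-f(\hat x)$ whose error is w.o.p. at most $\tau$. Select $x'$ if $\hat\Delta<-\tau$, and $\hat x$ otherwise. In the first case $f(x')<f(\hat x)$. In the second case $f(\hat x)\le f(x')+2\tau$. $\square$

## C Proofs for Section 5

### C.1 Proof of Lemma 6

The set of minimizers is compact. Choose a compact neighborhood $\mathcal X'\subset\mathcal X$ of it that is a finite union of closed boxes in analytic charts, near each of which $f$ is of class $\mathcal C\{W\}$. Then $\mathcal X'$ and $f|_{\mathcal X'}$ are definable. So is the function
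$$\mu(\lambda,a)=\sup\big\{\mu\in[0,1]:\ \exists x\in\mathcal X'\ \forall y\in\mathcal X',\ f_\lambda(y)-f_\lambda(x)\ge\mu|y-x|^2\big\}.$$

Fix $\lambda>0$. The function
$$\psi(b)=\max_{x\in\mathcal X'}\big\{\langle b,x\rangle-\tfrac12|x|^2-f(x)/\lambda\big\}$$
is convex and Lipschitz on $\mathbb R^D$. By Alexandrov's theorem, it has a second-order expansion at almost every $a$. At such a point, any minimizer $x$ of $f_\lambda$ on $\mathcal X'$ is a subgradient of $\psi$, so $x=\nabla\psi(a)$. The expansion and the Lipschitz bound give $\Theta\in(0,\infty)$ with
$$\psi(a+u)\le\psi(a)+\langle u,x\rangle+\tfrac\Theta2|u|^2\qquad\text{for all }u\in\mathbb R^D.$$
Bound the left side below by its value at any $y\in\mathcal X'$. This gives
$$\big(f_\lambda(y)-f_\lambda(x)\big)/\lambda\ge\langle u,y-x\rangle-\tfrac\Theta2|u|^2.$$
The choice $u=(y-x)/\Theta$ shows that $\mu(\lambda,a)>0$.

By Fubini's theorem, for almost every $a$ we have $\mu(\lambda,a)>0$ for almost every $\lambda$. Fix such an $a$. The exceptional set of $\lambda$ is definable and null, hence finite. Fact 5 then gives $B$ with $\mu(\lambda,a)>\lambda^B$ for small $\lambda$. So the minimizer $x_\lambda$ on $\mathcal X'$ is unique, and (5) holds for $y\in\mathcal X'$.

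On $\mathcal X\setminus\mathcal X'$, the function $f-f_\star$ is bounded below by a positive constant, while $f_\lambda(x_\lambda)\le f_\star+C\lambda$. Hence (5) holds on all of $\mathcal X$ for small $\lambda$.

The coordinates of $x_\lambda$ are bounded definable functions of $\lambda$. Apply Fact 5 to each and take a common multiple of the denominators. This gives (6), since $\mathcal C\{W\}$ is closed under composition with polynomials. Finally, $f(x_\lambda)\le f_\star+C\lambda$ shows that $g(0)$ is a minimizer. $\square$

### C.2 Proof of Lemma 7

Condition on everything before the run. Write $\mu=\mu_n$, $g_0=\nabla\varphi(z)$ and $v_k=\mathrm{Log}_z(x_k)$. W.o.p. every noise vector has norm at most $\log n$. In normal coordinates, the gradient of $\varphi$ is $g_0+Av+O(\|v\|^2)$. So, whenever $\|v_k\|\le2n^{-c}$,
$$v_{k+1}=(I-\gamma A)v_k-\gamma(g_0+\xi_{k+1})+O\big(\gamma\|v_k\|^2+\gamma^2\log^2n\big).$$

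As in Polyak and Juditsky (1992), we compare this with the linear recursion
$$u_0=0,\qquad u_{k+1}=(I-\gamma A)u_k-\gamma(g_0+\xi_{k+1}).\tag{10}$$
We have $\|I-\gamma A\|_{\rm op}\le1-\gamma\mu$. By (8), w.o.p. $\|\bar\xi\|\le(\log n)/\sqrt{T'}$ and
$$\max_{k\le T+T'}\|u_k\|\le\|g_0\|/\mu+\sqrt{\gamma/\mu}\,\log n\le n^{-0.32}.$$
The rest of the argument is deterministic on these events.

Put $e_k=v_k-u_k$, so that $\|e_0\|\le n^{-c}$. If $\|e_k\|\le n^{-c}$, then $\|v_k\|\le2n^{-c}$. Since $n^{-c}=o(\mu)$,
$$\|e_{k+1}\|\le(1-\gamma\mu)\|e_k\|+C\gamma\big(\|e_k\|^2+n^{-0.64}\big)\le(1-\gamma\mu/2)\|e_k\|+C\gamma n^{-0.64}\le n^{-c}.$$
By induction, all iterates lie within $2n^{-c}$ of $z$. So do the averages, because small balls are geodesically convex. The run is therefore completed. As $\gamma\mu T=n^{1/3-o(1)}$, for $k\ge T$ we have
$$\|e_k\|\le \exp(-\gamma\mu T/2)+2Cn^{-0.64}/\mu\le n^{-0.63}.$$

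Summing (10) over $T\le k<T+T'$ gives
$$\frac1{T'}\sum_{k=T}^{T+T'-1}u_k=-A^{-1}(g_0+\bar\xi)+\frac{A^{-1}(u_T-u_{T+T'})}{\gamma T'}.$$
The last term has norm at most $n^{-0.32-1/3+o(1)}$. The arithmetic mean of $v_T,\dots,v_{T+T'-1}$ thus has the claimed expansion.

It remains to pass to the geodesic average. These $v_k$ lie in the ball of radius $2n^{-0.32}$, and by convexity so do the vectors $\tilde v_i=\mathrm{Log}_z(\tilde x_i)$. The geodesic equation turns (1) into
$$\tilde v_i=\tilde v_{i-1}+\tfrac1i\big(v_{T+i-1}-\tilde v_{i-1}+O(n^{-0.64})\big).$$
Multiplying by $i$ and summing shows that $\tilde v_{T'}$ differs from the arithmetic mean by $O(n^{-0.64})$. $\square$

### C.3 Proof of Lemma 8

The finite difference of order $2K$ annihilates every polynomial $P$ of degree less than $2K$:
$$\sum_{i=-K}^K(-1)^i\binom{2K}{K+i}P(i)=0.$$
For even $P$ this says $\sum_{i=1}^Kw_iP(i)=P(0)$. Also $|w_i|\le2$.

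Let $j_0\le j\le J$. Then $e=j!/N$ is an integer, and $x_{\lambda_{j,i}}=g(s_i)$ with $s_i=(\delta i/K)^{2e}$. For $1\le p\le K$, put $q=\min\{p,\lceil K/e\rceil\}$.

Evaluate the Taylor polynomial of $g$ of degree $q-1$ at $s_i$. The result is an even polynomial in $i$, of degree at most $2e(q-1)<2K$, whose value at $0$ is $x_\star$. Since $q\le p\le eq$, the Taylor remainder is at most
$$C_0^{q+1}W_q\delta^{2eq}\le C_0^{p+1}W_p\delta^p.$$
Minimizing over $p$ and using (3), we get, uniformly in $j$,
$$\Big|\sum_{i=1}^Kw_ix_{\lambda_{j,i}}-x_\star\Big|=O(K/n).$$

Next use (7), together with $K\le1/\delta$, $\lambda_{j,i}\ge\delta^{4\cdot j!}$ and $B\le j$:
$$\sum_{i=1}^K|w_i|\,|\hat x_{j,i}-x_{\lambda_{j,i}}|\le\frac{C\delta^{-4j\cdot j!-7/2}}{\sqrt n}\le C\delta^{1/2}\eta_j.$$
Therefore $|Y_j-x_\star|\le\eta_j$ for all $j_0\le j\le J$.

The $\eta_j$ increase with $j$, so $j_0$ passes the test in Step 3 and $\hat\jmath\le j_0$. The test for $\hat\jmath$, taken with $l=j_0$, gives $|Y_{\hat\jmath}-x_\star|\le3\eta_{j_0}$. Since $x_\star\in\mathcal X$, passing to a nearest point of $\mathcal X$ at most doubles this distance. $\square$

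## D Proofs for Section 6

### D.1 Proof of Theorem 9

The function $\frac12\mathrm{dist}^2(a,\cdot)$ is geodesically $1$-strongly convex, so $f_\lambda$ has a unique minimizer $x_\lambda$ on $\mathcal X$. The map $\mathrm{Log}_a$ is an analytic diffeomorphism. In these coordinates $\lambda\mapsto x_\lambda$ is therefore bounded and definable. Fact 5 gives (6) with $W_p=1$. As in Lemma 6, $x_\star=g(0)$ minimizes $f$.

Let $x^+$ be the projection of $\mathrm{Exp}_x(-\gamma\hat g)$ onto $\mathcal X$. This projection is nonexpansive, so Corollary 8 of Zhang and Sra (2016) gives, for $x,z\in\mathcal X$ and any step $\gamma>0$,
$$\mathrm{dist}^2(x^+,z)\le\mathrm{dist}^2(x,z)+2\gamma\langle\hat g,\mathrm{Log}_xz\rangle+\zeta\gamma^2\|\hat g\|^2.\tag{11}$$
Here $\zeta$ depends only on the curvature bound and the diameter of $\mathcal X$.

**Step 2′.** If $u$ is a subgradient of $f_\lambda$ at $x$, strong convexity gives
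$$\langle u,\mathrm{Log}_xx_\lambda\rangle\le f_\lambda(x_\lambda)-f_\lambda(x)-\tfrac\lambda2\mathrm{dist}^2(x,x_\lambda)\le-\lambda\,\mathrm{dist}^2(x,x_\lambda).$$
By (11), the quantities $D_k=\mathbb E\,\mathrm{dist}^2(x_k,x_\lambda)$, $k\ge1$, satisfy
$$D_{k+1}\le(1-2/k)D_k+C/(\lambda k)^2.$$
Induction gives $D_k\le2C/(\lambda^2k)$ for $k\ge2$.

By Markov's inequality, each run ends within $r=C'K/(\lambda\sqrt T)$ of $x_\lambda$ with conditional probability at least $3/4$. By Azuma's inequality, w.o.p. more than two thirds of the $K^2$ runs do. The selected point then has median distance at most $2r$, so it lies within $3r$ of $x_\lambda$. This is the amplification argument of Nemirovski and Yudin (1983).

**Step 3.** The map $\mathrm{Log}_a$ is $1$-Lipschitz, so (7) holds w.o.p. with $B=1$. On the ball of radius $\operatorname{diam}\mathcal X$, the map $\mathrm{Exp}_a$ is Lipschitz, with a constant depending only on that radius and the curvature bound. Lemma 8 therefore gives
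$$\mathbb E\,\mathrm{dist}^2(y_n,x_\star)=O\big((\log n)^\kappa/n\big),\qquad\kappa=8(N+1)!.$$

**Step 4′.** Put $n'=\lfloor n/2\rfloor$ and $x_0=y_n$. Apply (11) with $z=x_\star$ and step $1/n$, take expectations, and sum. For $k\le n'$,
$$\mathbb E\,\mathrm{dist}^2(x_k,x_\star)+\frac2n\sum_{i<k}\mathbb E[f(x_i)-f_\star]\le\mathbb E\,\mathrm{dist}^2(y_n,x_\star)+\frac{\zeta G^2}n.$$
By induction on the averaging step, every geodesically convex $h$ satisfies $h(\hat x_n)\le\frac1{n'}\sum_{i<n'}h(x_i)$. Taking $h=f$ and $h=\mathrm{dist}^2(\cdot,x_\star)$ completes the proof. $\square$

### D.2 Proof of Corollary 10

The isometry group of $\mathcal M$ is a compact Lie group acting transitively. So $\mathcal M$ is an analytic manifold and embeds analytically in some $\mathbb R^D$, as an orbit of a representation. Take $\mathcal X=\mathcal M$.

Let $\rho$ be the density of $Z$, and fix $o\in\mathcal M$. For every isometry $R$,
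$$f(Ro)=\tfrac12\int_{\mathcal M}\mathrm{dist}^2(o,z)\,\rho(Rz)\,dz.$$
The map $(R,z)\mapsto\rho(Rz)$ is analytic on a compact manifold, so the integral is analytic in $R$. The orbit map $R\mapsto Ro$ has local analytic sections, so $f$ is analytic.

Cut loci have volume zero. Hence $-\mathrm{Log}_x(Z)$ is a bounded unbiased estimate of $\nabla f(x)$, and its covariance is continuous by dominated convergence. Assumptions 1–3 hold with one fresh observation per query, and Theorem 1 applies. $\square$
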